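# Second derivatives do not suffice for pointwise feedback shooting in partially control-affine problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shooting algorithms for singular optimal controls usually eliminate the controls by a pointwise formula in the vector fields and their first two derivatives. Aronna and Machado state that their algorithm converges locally quadratically whenever the second variation is coercive. We give an explicit counterexample and show that no formula of the same kind has this property. Suppose that there are $m\ge1$ affine controls, at least two controls in all, and at least $3m+4$ states. Take any smooth, problem-independent feedback formula of order two and any smooth, problem-independent endpoint equations. If they define a shooting function at every coercive minimum, then at some coercive minimum its derivative is not injective, and the Gauss–Newton method cannot contract by a factor below $1/2$. With the usual endpoint equations we obtain a whole curve of spurious roots. The bound is sharp: for $C^\infty$ data, a formula with third derivatives converges locally quadratically at every coercive minimum.

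## 1. Introduction

This article determines how many derivatives of the dynamics a shooting feedback has to use for optimal control problems governed by

$$\dot x=f(x,u,v):=f_0(x,u)+\sum_{i=1}^m v_if_i(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^l,\ v\in\mathbb R^m. \tag{1.1}$$

We always take $m\ge1$. The system is *partially control-affine* when $l\geq 1$, and the totally affine case $l=0$ is also covered.

Shooting for singular arcs goes back to Maurer [13]. The affine controls are computed from the second time derivative of the switching function, which contains second derivatives of the $f_i$. The relation between the resulting flow and second order optimality conditions is well understood for regular and single-input problems; see Bonnard, Caillau and Trélat [7]. Local quadratic convergence under the coercivity condition of Dmitruk [9] and Aronna [2] is asserted by Aronna, Bonnans and Martinon [4, Theorem 5.5] for totally affine systems. It is asserted by Aronna [1, Theorem 5.1] and by Aronna and Machado [5, Theorem 6.3] for (1.1). An extension to a state constraint is given in [3].

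In [1, 5] the derivatives of the switching function are simplified by two identities that hold along a minimum: $H_{uv}=0$ and Goh's condition $p[f_i,f_j]=0$ [11]. That such coefficients may vanish along an arc without vanishing identically is classical, and underlies Lewis's distinction between local and intrinsic order [12]. For shooting it means that the discarded terms can have a nonzero linearization. We show that they can create a curve of false solutions through a coercive minimum, contrary to the two theorems just quoted from [1, 5].

One might try to repair this by retaining other terms, by stabilizing the constraints in the manner of Baumgarte [6], or by adding endpoint equations. Our main result, Theorem 4.4, excludes all such repairs when $l+m\ge2$ and $n\ge3m+4$. It applies whenever the formulas are smooth, pointwise and problem-independent, and the feedback uses at most two derivatives. In particular it covers every such implementation of [4] with several inputs. Theorem 5.2 shows that three derivatives are enough for smooth data. We know of no earlier lower bound of this type.

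Sections 2 and 3 introduce the problem and the class of algorithms. The lower bound is proved in Section 4 and the matching upper bound in Section 5. Section 6 contains the explicit counterexample and can be read directly after Section 3. Two technical proofs are deferred to Appendix A.

**Notations.** Smooth means $C^\infty$. Costates and $H_x$ are row vectors, while $H_u$ and $H_v$ are columns. The $e_j$ are canonical basis vectors, and $[g,h]:=h_xg-g_xh$. For a function $A(x,u,v,p)$ we write $\operatorname{Lin}A$ for its derivative at the nominal extremal in the direction $(\bar x,\bar u,\bar v,\bar p)$. If $l=0$, all terms involving $u$ are omitted.

## 2. Statement of the Problem and Assumptions

Given $T>0$, problem (OC) is to minimize $\phi(x(0),x(T))$ over bounded measurable controls, subject to (1.1) on $[0,T]$ and to $\eta(x(0),x(T))=0\in\mathbb R^{d_\eta}$. All data are assumed smooth.

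Put $H:=pf$ and $\ell:=\phi+\beta\eta$. An *extremal* is a feasible trajectory together with a multiplier $(\beta,p)$ such that

$$\dot x=f,\qquad \dot p=-H_x, \tag{2.1}$$
$$(-p(0),p(T))=D_{(x_0,x_T)}\ell, \tag{2.2}$$
$$H_u=0,\qquad H_v=0. \tag{2.3}$$

Along a nominal extremal $(\hat x,\hat u,\hat v,\hat\beta,\hat p)$, the linearization of (2.1) is

$$\dot{\bar x}=f_x\bar x+f_u\bar u+f_v\bar v,\qquad -\dot{\bar p}=\bar pf_x+\bar x^TH_{xx}+\bar u^TH_{ux}+\bar v^TH_{vx}. \tag{2.4}$$

The critical cone $\mathcal C$ consists of the $(\bar x,\bar u,\bar v)$ that satisfy the first equation in (2.4) and $D\eta\,(\bar x(0),\bar x(T))=0$. With $\bar y(t):=\int_0^t\bar v$, set

$$\Omega:=D^2\ell\,(\bar x(0),\bar x(T))^2+\int_0^T\big(\bar x^TH_{xx}\bar x+2\bar u^TH_{ux}\bar x+2\bar v^TH_{vx}\bar x+\bar u^TH_{uu}\bar u\big)\,dt,$$

$$\gamma:=|\bar x(0)|^2+|\bar y(T)|^2+\int_0^T\big(|\bar u|^2+|\bar y|^2\big)\,dt .$$

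**Definition 2.1.** A *coercive minimum* is a smooth extremal with the following properties.

1. The constraints are qualified: the derivative of $(x(0),u,v)\mapsto\eta(x(0),x(T))$ is onto.
2. $H_{uv}=0$ and $\hat p[f_i,f_j]=0$ on $[0,T]$, for $1\le i,j\le m$.
3. $\Omega\ge\rho\gamma$ on $\mathcal C$, for some $\rho>0$.

Under property 2, $\Omega$ is the second variation, and property 3 is the coercivity condition [5, (5.23)] written before Goh's transformation (see [2, Lemmas 4.3 and 4.5]). That transformation involves the matrices

$$B:=f_xf_v-\dot f_v,\qquad M:=f_v^TH_{xx}-\dot H_{vx}-H_{vx}f_x,\qquad E:=f_v^TH_{ux}^T-H_{vx}f_u,$$
$$R:=f_v^TH_{xx}f_v-H_{vx}B-(H_{vx}B)^T-\tfrac{d}{dt}(H_{vx}f_v).$$

**Proposition 2.2** ([2]; see [5, Theorem 5.3 and Corollary 5.4]). *A coercive minimum is a strict weak local minimum of (OC), and along it*

$$\begin{pmatrix}H_{uu}&E^T\\E&R\end{pmatrix}\succ0. \tag{2.5}$$

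## 3. Shooting Schemes

### 3.1. Controls in feedback form

Let $F:=(f_0,\dots,f_m)$. The jet $j^rF(x,u)$ is the list formed by $(x,u)$ and all partial derivatives of $F$ of order at most $r$ at that point. We write $Z^r:=(j^rF(x,u),p,v)$.

**Definition 3.1.** Fix $(n,l,m)$. A *scheme of order $r$* is a pair of smooth maps, each defined on an open set:

- a *feedback formula* $\mathcal G(Z^r)\in\mathbb R^{l+m}$;
- an *endpoint formula* $\mathcal B(Z^{r'}(0),Z^{r'}(T))$, with $r'$ arbitrary and any finite number of components.

The scheme is *well defined* at a coercive minimum if $\mathcal G$ and $\mathcal B$ are defined and vanish along it, and the Jacobian of $(u,v)\mapsto\mathcal G(j^rF(x,u),p,v)$ is invertible along it. The scheme is *admissible* if it is well defined at every coercive minimum of every problem with these dimensions.

The same maps are thus used for all problems. No Lie bracket structure or invariance is required, and $\mathcal G=0$ need not contain the equation $H_u=0$. Whether the scheme is well defined along a given curve does not depend on $\phi$ or $\eta$.

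Let $\{A,H\}$ denote the derivative of $A(x,u,v,p)$ along (2.1) with $(u,v)$ frozen, and put

$$\Gamma:=-H_{uu}^{-1}\{H_u,H\}.$$

The algorithm of [5, (3.4)–(3.8) and (4.1)] is the scheme of order two given by

$$\mathcal G=\Big(H_u,\ \big(p[f,[f_0,f_i]]+p\,D_u[f_0,f_i]\,\Gamma\big)_{i=1}^m\Big), \tag{3.1}$$
$$\mathcal B=\Big(H_v\big|_{t=T},\ \big(p[f_0,f_i]\big)_{i=1}^m\big|_{t=0}\Big). \tag{3.2}$$

### 3.2. The shooting function

Suppose that a scheme is well defined at a coercive minimum. By the Implicit Function Theorem, $\mathcal G=0$ determines $(u,v)$ near $(\hat u(t),\hat v(t))$ as a smooth function of $(x,p)$ near $(\hat x(t),\hat p(t))$. Substituting it in (2.1) gives the *closed-loop system*. For $\nu=(x_0,p_0,\beta)$, we integrate this system from $(x_0,p_0)$ and set

$$\mathcal S(\nu):=\big(\eta(x_0,x(T)),\ \ p_0+D_{x_0}\ell,\ \ p(T)-D_{x_T}\ell,\ \ \mathcal B\big).$$

This function is smooth near $\hat\nu:=(\hat x(0),\hat p(0),\hat\beta)$ and vanishes at $\hat\nu$. Where $\mathcal S'$ is injective, the Gauss–Newton step is

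$$\mathcal N(\nu):=\nu-\big(\mathcal S'(\nu)^T\mathcal S'(\nu)\big)^{-1}\mathcal S'(\nu)^T\mathcal S(\nu).$$

The scheme is *locally quadratically convergent* at the minimum if $\mathcal N$ is defined on a punctured neighborhood of $\hat\nu$ and $|\mathcal N(\nu)-\hat\nu|=O(|\nu-\hat\nu|^2)$. This holds when $\mathcal S'(\hat\nu)$ is injective [10]. We need the following converse, proved in Appendix A. The factor $1/2$ is familiar from Newton's method at singular roots [14].

**Lemma 3.2.** *If $\mathcal S'(\hat\nu)$ is not injective, there are no $\varrho>0$ and $\kappa<1/2$ such that $\mathcal N(\nu)$ is defined and $|\mathcal N(\nu)-\hat\nu|\le\kappa|\nu-\hat\nu|$ whenever $0<|\nu-\hat\nu|\le\varrho$.*

## 4. The Lower Bound for Schemes of Order Two

Throughout this section $(\mathcal G,\mathcal B)$ is an admissible scheme of order two and $N:=n-m-2\ge1$.

We first show that $\mathcal G$ must react to one particular second derivative of $f_1$. We then construct dynamics on which this reaction produces a wrong linearized control. Finally we choose the endpoint cost, which the feedback does not see, so that the wrong variation satisfies the boundary conditions.

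### 4.1. The auxiliary problems

Write

$$x=(\tau,a,y,c)\in\mathbb R\times\mathbb R^N\times\mathbb R^m\times\mathbb R,\qquad p=(p_\tau,p_a,p_y,p_c),\qquad q:=(y,u)\in\mathbb R^{m+l}.$$

All dynamics in this section have the form

$$\dot\tau=1,\qquad\dot a=0,\qquad\dot y=v,\qquad\dot c=L_0(\tau,a,q)+v_1L_1(\tau,a,q), \tag{4.1}$$

so that $H=p_\tau+p_yv+p_c(L_0+v_1L_1)$. The value $y(0)$ will always be prescribed. On $\mathcal C$, the variation of $y$ is therefore the function $\bar y$ that appears in $\gamma$.

**Lemma 4.1.** *Suppose that $D_q^2L_0\equiv I$ and that $L_1$ does not depend on $q$. Then the scheme is well defined along every smooth solution of (2.1) and (2.3) on $[0,T]$ with $p_c=1$.*

*Proof.* Given such a solution, take $\eta:=x_0-x(0)$ and $\phi:=p(T)x_T+\frac12|y_T-y(T)|^2$. The constraints are qualified, and (2.2) holds with $\beta=-p(0)$. The fields $f_1,\dots,f_m$ commute and do not depend on $u$. On $\mathcal C$ we have $\bar x(0)=0$, hence $\bar\tau=0$ and $\bar a=0$. Therefore

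$$\Omega=|\bar y(T)|^2+\int_0^T|\bar q|^2dt=\gamma.$$

The solution is thus a coercive minimum, and admissibility applies. ∎

Let $\zeta$ be the jet coordinate that holds $\partial_\tau^2L_1$. Let $Z_*(t_0)$ be the value of $Z^2$ for $L_0=\frac12|q|^2$ and $L_1=0$, at the point $x=(t_0,0,0,0)$, $u=0$, $v=0$, $p=(0,0,0,1)$.

**Lemma 4.2.** *For every $t_0>0$ we have $\mathcal G_\zeta(Z_*(t_0))\neq0$.*

*Proof.* Take $T>t_0$, $L_0=\frac12|q|^2$ and $L_1=\frac s2(\tau-t_0)^2$. Equations (2.1) and (2.3) are solved by

$$\tau=t,\quad a=0,\quad q=s(t-t_0)e_1,\quad v=se_1,\quad p_a=0,\quad p_y=-\tfrac s2(t-t_0)^2e_1^T,\quad p_c=1,$$

with $c$ and $p_\tau$ obtained by integration from the value $0$ at $t_0$. At time $t_0$, the list $Z^2$ differs from $Z_*(t_0)$ only in that $\zeta=v_1=s$. By Lemma 4.1, $\mathcal G$ vanishes there for every $s$.

Differentiating at $s=0$ gives $\mathcal G_\zeta=-\mathcal G_{v_1}$ at $Z_*(t_0)$. The vector $\mathcal G_{v_1}$ is a column of an invertible Jacobian, so it is nonzero. ∎

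For the rest of this section assume $l+m\ge2$. Then $q$ has a second component $q_2$, which is $y_2$ if $m\ge2$ and $u_1$ if $m=1$. Let $g$, $k$, $b$ be smooth functions with compact support in $(0,T)$ and values in $\mathbb R$, $\mathbb R^N$, $\mathbb R^{(m+l)\times N}$ respectively. The *test dynamics* are (4.1) with

$$L_0=\tfrac12\,|q-g(\tau)e_2-b(\tau)a|^2,\qquad L_1=\big(k(\tau)\cdot a\big)\big(q_2-g(\tau)\big). \tag{4.2}$$

The endpoint data are

$$\eta=(\tau_T-T,\ y_0,\ c_0),\qquad\phi=c_T+\psi(a_T,y_T),\qquad D\psi(0)=0,\quad D^2\psi(0)\succ0, \tag{4.3}$$

and the nominal curve is

$$\hat\tau=t,\quad\hat a=0,\quad\hat q=g(t)e_2,\quad\hat c=0,\quad\hat v=\dot{\hat y},\quad\hat p=(0,0,0,1),\quad\hat\beta=(0,0,-1). \tag{4.4}$$

For all choices of $g,k,b,\psi$, this curve is a coercive minimum. Indeed $\hat v_1=0$, so along (4.4) the function $L_0$ vanishes to second order and $v_1L_1$ to third order. This gives (2.1)–(2.3). The constraints are qualified, as one sees by varying $\tau(0)$, $y(0)$ and $c(0)$. The quantities $H_{uv}$ and $p[f_i,f_j]$, $i,j\ge1$, are multiples of $k\cdot a$ and so vanish along the curve. Finally, on $\mathcal C$,

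$$\Omega=D^2\psi(0)(\bar a,\bar y(T))^2+\int_0^T|\bar q-b\bar a|^2dt,\qquad\gamma=|\bar a|^2+|\bar y(T)|^2+\int_0^T|\bar q|^2dt,$$

whence $\Omega\ge\rho\gamma$ for some $\rho>0$.

The closed-loop system is therefore defined near (4.4), and it does not depend on $\psi$.

### 4.2. The linearized closed-loop system

The linearized closed-loop system consists of (2.4) and $\operatorname{Lin}\mathcal G=0$. Consider its solution with initial values

$$\bar x(0)=(0,\alpha,0,0),\qquad\bar p(0)=(0,0,\theta,0).$$

It has $\bar\tau=\bar c=\bar p_c=0$ and $\bar a=\alpha$. With $z=(z_y,z_u):=\bar q-b\alpha$, direct differentiation of (4.2) gives

$$\dot{\bar y}=\bar v,\qquad\dot{\bar p}_\tau=g'z_2,\qquad\dot{\bar p}_a=z^Tb,\qquad\dot{\bar p}_y=-z_y^T, \tag{4.5}$$
$$\operatorname{Lin}H_u=z_u,\qquad\operatorname{Lin}H_v=\bar p_y^T. \tag{4.6}$$

Suppose that the matrix $\Pi:=\partial\bar p_y(T)/\partial\theta$ is invertible. Then for each $\alpha\in\mathbb R^N$ exactly one $\theta$ gives $\bar p_y(T)=0$. We call the corresponding solution the *$\alpha$-variation*. It depends linearly on $\alpha$.

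A variation that preserved stationarity would have $z\equiv0$ by (4.5)–(4.6), and hence $\bar p_a(T)=0$. The next result forces the scheme to behave differently.

**Proposition 4.3.** *There are $T,g,k,b$ such that $\Pi$ is invertible and the $\alpha$-variation satisfies $\bar p_a(T)\,\alpha>0$ for every $\alpha\ne0$.*

*Proof. Step 1: the horizon.* For $g=0$, $k=0$, $b=0$, the linearized closed-loop system is a linear ODE whose coefficients are continuous and independent of $T$. Thus $\Pi\to I$ as $T\to0$. Fix $T$ such that $\Pi$ is invertible.

Choose distinct $t_1,\dots,t_N\in(0,T)$ and smooth $g^0,k^0$, compactly supported in $(0,T)$, such that

$$g^0(\tau)=\tfrac12(\tau-t_j)^2,\qquad k^0(\tau)=e_j\qquad\text{for $\tau$ near }t_j.$$

Put $g=\sigma g^0$, $k=\delta k^0$ and, for the moment, $b=0$. The coefficients of the linearized closed-loop system are continuous in $(t,\sigma,\delta)$. Hence there is $\delta_0>0$ such that $\Pi$ is invertible whenever $|\sigma|,|\delta|\le\delta_0$.

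*Step 2: the parameters $\delta$ and $\sigma$.* At time $t_j$ the nominal curve has $x=(t_j,0,0,0)$, $u=0$ and $v=0$. At the points $x=(t_j,a,0,0)$, $u=0$, all derivatives of $L_0$ and $L_1$ of order at most two vanish, except

$$D_q^2L_0=I,\qquad\partial_{a_j}\partial_{q_2}L_1=\delta,\qquad\partial_{q_2}L_1=\delta a_j,\qquad\partial_\tau^2L_1=-\sigma\delta a_j .$$

In particular, the nominal value $Z_j(\delta)$ of $Z^2$ at $t_j$ *does not depend on $\sigma$*. This is where the order of the scheme is used. The derivative of $\mathcal G(j^2F(x,u),p,v)$ at that point, in the direction $\bar a=\alpha$, is therefore

$$C_j(\delta)\,\alpha-\sigma\delta\,\alpha_j\,\mathcal G_\zeta(Z_j(\delta)), \tag{4.7}$$

where the matrix $C_j(\delta)$ is independent of $\sigma$.

Since $Z_j(0)=Z_*(t_j)$, Lemma 4.2 lets us fix $\delta\in(0,\delta_0]$ with $\mathcal G_\zeta(Z_j(\delta))\ne0$ for all $j$. Stacking (4.7) over $j$ gives a linear map $C-\sigma C'$ in which $C'$ is injective. Composing with a left inverse of $C'$ shows that $C-\sigma C'$ is injective for all but finitely many $\sigma$. Fix such a $\sigma\in(0,\delta_0]$.

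*Step 3: every nonzero $\alpha$ produces an error.* Write the $q$-component of the $\alpha$-variation as $\bar q(t)=W(t)\alpha$, with $W$ smooth. Suppose that $W\alpha\equiv0$. Then $z$, $\bar u$ and $\bar v$ vanish, so $\bar p$ is constant by (4.5). The initial values and $\bar p_y(T)=0$ give $\bar p=0$.

The only component of the variation that can be nonzero is thus $\bar a=\alpha$. The equation $\operatorname{Lin}\mathcal G=0$ at $t_1,\dots,t_N$ then reads $(C-\sigma C')\alpha=0$, so $\alpha=0$. We conclude that $\int_0^TW^TW\,dt\succ0$.

*Step 4: the function $b$.* Choose a smooth cutoff $\omega$, compactly supported in $(0,T)$, with $\int_0^T\omega W^TW\,dt\succ0$. Set $b=\varepsilon\omega W$. For small $\varepsilon$ the matrix $\Pi$ remains invertible, and the new $\alpha$-variation has $\bar q=W_\varepsilon\alpha$, where $W_\varepsilon\to W$ uniformly as $\varepsilon\to0$. By (4.5),

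$$\bar p_a(T)\,\alpha=\varepsilon\,\alpha^T\Big(\int_0^T\omega\,(W_\varepsilon-\varepsilon\omega W)^TW\,dt\Big)\alpha .$$

This quadratic form is positive definite for small $\varepsilon>0$. ∎

### 4.3. Failure of convergence

We can now prove the main result.

**Theorem 4.4 (Lower bound).** *Let $m\ge1$ and $l+m\ge2$, and let $(\mathcal G,\mathcal B)$ be an admissible scheme of order two.*

*(i) Suppose that $n\ge m+3$ and that $\mathcal B$ is given by (3.2). Then some smooth problem has a coercive minimum and a smooth curve $\nu(s)$ with*

$$\nu(0)=\hat\nu,\qquad\nu'(0)\ne0,\qquad\mathcal S(\nu(s))\equiv0.$$

*For small $s\ne0$, the closed-loop solution issued from $\nu(s)$ violates the stationarity condition (2.3).*

*(ii) Suppose that $n\ge3m+4$, and let $\mathcal B$ be arbitrary. Then some smooth problem has a coercive minimum at which $\mathcal S'(\hat\nu)$ is not injective.*

*In both cases the conclusion of Lemma 3.2 holds, so the scheme is not locally quadratically convergent at that minimum.*

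*Proof.* Take the test dynamics of Proposition 4.3. It remains to choose $\psi$ in (4.3).

(i) Integrate the nonlinear closed-loop system from $x(0)=(0,se_1,0,0)$ and $p(0)=(0,0,\theta,1)$. Since $\Pi$ is invertible, there is a smooth function $\theta(s)$, with $\theta(0)=0$, for which $p_y(T)=0$. The derivative of this family of solutions at $s=0$ is the $e_1$-variation.

Let $Y(s):=y(T)$ and $P(s):=p_a(T)$. Then $Y(0)=0$, $P(0)=0$ and $P_1'(0)>0$. Extend $Y$ and $P$ smoothly from a neighborhood of $0$ to $\mathbb R$, and define

$$\psi(a,y):=\int_0^{a_1}P_1(s)\,ds+\sum_{j=2}^N\Big(a_jP_j(a_1)+\frac\Lambda2a_j^2\Big)+\frac12|y-Y(a_1)|^2 .$$

We have $D\psi(0)=0$, and $D^2\psi(0)\succ0$ if $\Lambda$ is large. Moreover $D\psi(se_1,Y(s))=(P(s),0)$. The family therefore satisfies $\eta=0$, and it satisfies (2.2) with $\beta(s)=(p_\tau(T),-\theta(s),-1)$.

Near $\tau=0$ and $\tau=T$ we have $L_0=\frac12|q|^2$ and $L_1=0$. There $H_v=p_y^T$ and $p[f_0,f_i]=-p_cy_i$, so (3.2) vanishes as well. This gives the curve of roots.

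Since $P_1'(0)>0$, the $e_1$-variation has $z\not\equiv0$ by (4.5). By (4.5)–(4.6), the pair $(\operatorname{Lin}H_u,\operatorname{Lin}H_v)$ is nonzero at some time. Hence (2.3) fails at that time for all small $s\ne0$.

(ii) Now $N\ge2m+2$. The requirements $\theta=0$, $\bar y(T)=0$ and $\bar p_\tau(T)=0$ on the $\alpha$-variation are $2m+1$ linear equations, so some $\alpha\ne0$ satisfies them. With $\lambda:=\bar p_a(T)$, this variation has

$$\bar x(0)=\bar x(T)=(0,\alpha,0,0),\qquad\bar p(0)=0,\qquad\bar p(T)=(0,\lambda,0,0),\qquad\lambda\alpha>0. \tag{4.8}$$

The symmetric matrix

$$Q:=\frac{\lambda^T\lambda}{\lambda\alpha}+I-\frac{\alpha\alpha^T}{|\alpha|^2}$$

is positive definite and satisfies $Q\alpha=\lambda^T$. Take $\psi:=\frac12a^TQa+\frac12|y|^2$. Then (4.8) satisfies the linearizations of $\eta=0$ and of (2.2), with $\bar\beta=0$.

It remains to prove that $\operatorname{Lin}\mathcal B=0$. Let $\mu$ be smooth and compactly supported in $(0,T)$, with $\int\mu=1$. Consider (4.1) with

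$$L_0=\tfrac12|q|^2-s\,\mu(\tau)\,\lambda(a-s\alpha),\qquad L_1=0.$$

For these dynamics, (2.1) and (2.3) are solved by

$$x=(t,s\alpha,0,0),\qquad u=0,\qquad v=0,\qquad p=\Big(0,\ s\lambda\int_0^t\mu,\ 0,\ 1\Big). \tag{4.9}$$

By Lemma 4.1, both $\mathcal G$ and $\mathcal B$ vanish at the endpoints of (4.9). These dynamics coincide with the test dynamics near $\tau=0$ and $\tau=T$, so the same holds when the jets are computed from the test dynamics.

At $s=0$ the endpoints of (4.9) are those of (4.4). Their derivatives in $s$ have the values of $(\bar x,\bar p)$ listed in (4.8), and they satisfy $\operatorname{Lin}\mathcal G=0$ and $\operatorname{Lin}\mathcal B=0$. Since $\operatorname{Lin}\mathcal G=0$ determines $(\bar u,\bar v)$ from $(\bar x,\bar p)$, these derivatives are exactly the endpoint values of the $\alpha$-variation. Thus that variation satisfies $\operatorname{Lin}\mathcal B=0$, and $((0,\alpha,0,0),0,0)$ is a nonzero element of $\ker\mathcal S'(\hat\nu)$. ∎

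## 5. Convergence of a Scheme of Order Three

### 5.1. Computing the affine controls

For a smooth function $A(x,u,v,p)$ define

$$\mathcal DA:=\{A,H\}+A_u\Gamma,\qquad\mathcal KA:=A_v-A_uH_{uu}^{-1}H_{uv},$$

and put

$$\Phi:=\mathcal DH_v=\{H_v,H\}+H_{vu}\Gamma,\qquad\Psi:=\mathcal D\{H_v,H\}+(\mathcal DH_{vu})\Gamma .$$

Both $\Phi$ and $\Psi$ are functions of $Z^2$, and $\mathcal D\Phi=\Psi+H_{vu}\mathcal D\Gamma$.

Consider a coercive minimum. Differentiating $H_u=0$ gives $\dot{\hat u}=\Gamma$, so $\dot A=\mathcal DA+A_v\dot{\hat v}$ along it. We have $\partial\Phi_i/\partial v_j=p[f_j,f_i]+H_{v_iu}\Gamma_{v_j}$, and $H_{vu}$ does not depend on $v$. Hence $\Phi_v$ and $\Phi_{vv}$ vanish along the minimum. Differentiating $H_v=0$ twice, we find that along the minimum

$$\Phi=\mathcal D\Phi=\Psi=0,\qquad\mathcal K\Phi=0,\qquad(\mathcal K\Phi)_v=0,\qquad(\mathcal D\Phi)_v=\Psi_v. \tag{5.1}$$

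The next lemma is proved in Appendix A. Its first part applies the commutation principle of [4, Lemma 4.3] with all terms retained. Its second part is Goh's identity, for which see also [5, Lemma 5.5].

**Lemma 5.1.** *Along a coercive minimum, every smooth solution of (2.4) with $\operatorname{Lin}H_u\equiv0$ satisfies*

$$\frac d{dt}\operatorname{Lin}H_v=\operatorname{Lin}\Phi,\qquad\frac{d^2}{dt^2}\operatorname{Lin}H_v=\operatorname{Lin}(\mathcal D\Phi)+\operatorname{Lin}(\mathcal K\Phi)\,\dot{\hat v}. \tag{5.2}$$

*Moreover $-\Psi_v=R-EH_{uu}^{-1}E^T\succ0$.*

In particular, $\mathcal G=(H_u,\Psi)$ together with (3.2) is an admissible scheme of order two, so the hypothesis of Theorem 4.4 can be met. To reproduce (5.2), the feedback also has to know $\dot{\hat v}$. We obtain it by differentiating $\Psi=0$. Define

$$\Delta:=-\Psi_v^{-1}\mathcal D\Psi,\qquad\Theta:=\mathcal D\Phi+(\mathcal K\Phi)\,\Delta .$$

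These are functions of $Z^3$, defined wherever $H_{uu}$ and $\Psi_v$ are invertible.

### 5.2. Convergence

**Theorem 5.2.** *For all dimensions, the scheme of order three*

$$\mathcal G=(H_u,\Theta),\qquad\mathcal B=\big(H_v|_{t=T},\ \Phi|_{t=0}\big) \tag{5.3}$$

*is admissible, and it is locally quadratically convergent at every coercive minimum of every smooth problem. If $f_1,\dots,f_m$ commute and do not depend on $u$, it coincides with (3.1)–(3.2).*

*Proof.* By (5.1), $\mathcal G$ and $\mathcal B$ vanish along a coercive minimum. The Jacobian of $\mathcal G$ in $(u,v)$ is block triangular there, with diagonal blocks $H_{uu}$ and $\Theta_v=\Psi_v$. Both are invertible, so the scheme is admissible.

Differentiating $\Psi=0$ along the minimum gives $\Delta=\dot{\hat v}$. Since $\mathcal K\Phi=0$ there, the second identity in (5.2) becomes

$$\frac{d^2}{dt^2}\operatorname{Lin}H_v=\operatorname{Lin}\Theta. \tag{5.4}$$

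With (5.4) available, the strategy of [4, 5] applies. Take an element of $\ker\mathcal S'(\hat\nu)$ and the associated solution of the linearized closed-loop system. By (5.4), $\operatorname{Lin}H_v$ is affine in time. By (5.2) and $\operatorname{Lin}\mathcal B=0$, its slope and its final value are zero. Hence $\operatorname{Lin}H_v\equiv0$.

Using (2.4), $\operatorname{Lin}H_u=0$ and $\operatorname{Lin}H_v=0$, we get

$$-\frac d{dt}(\bar p\bar x)=\bar x^TH_{xx}\bar x+2\bar u^TH_{ux}\bar x+2\bar v^TH_{vx}\bar x+\bar u^TH_{uu}\bar u .$$

The linearized constraints and transversality conditions give $[\bar p\bar x]_0^T=D^2\ell\,(\bar x(0),\bar x(T))^2$. Thus $\Omega=0$ at a critical direction, and coercivity forces $(\bar x,\bar u,\bar v)=0$.

We are left with

$$-\dot{\bar p}=\bar pf_x,\qquad\bar pf_u=0,\qquad\bar pf_v=0,\qquad(-\bar p(0),\bar p(T))=\bar\beta D\eta.$$

Every solution $\tilde x$ of the linearized state equation therefore satisfies $\bar\beta D\eta\,(\tilde x(0),\tilde x(T))=[\bar p\tilde x]_0^T=0$. Qualification gives $\bar\beta=0$, and then $\bar p=0$. So $\mathcal S'(\hat\nu)$ is injective, which yields quadratic convergence.

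For the last assertion, the hypothesis gives $H_{vu}\equiv0$, $\Phi_i\equiv p[f_0,f_i]$ and $\mathcal K\Phi\equiv0$. Hence $\Theta_i=\mathcal D(p[f_0,f_i])$, which is the expression in (3.1). ∎

**Corollary 5.3.** *Let $m\ge1$ and $n\ge3m+4$. The least order of an admissible scheme that is locally quadratically convergent at every coercive minimum of every smooth problem is*

$$2\quad\text{if }(l,m)=(0,1),\qquad\qquad3\quad\text{if }l+m\ge2 .$$

*Proof.* For $l+m\ge2$, combine Theorems 4.4(ii) and 5.2. For $(l,m)=(0,1)$, the last assertion of Theorem 5.2 applies to every problem, so order two suffices. A scheme of lower order has $\mathcal G_\zeta\equiv0$, so it is not admissible by Lemma 4.2, whose proof does not use $l+m\ge2$. ∎

## 6. An Example

For the algorithm (3.1)–(3.2) of [5], the failure can be exhibited in closed form. Take $n=4$, $l=m=1$, $T=2\pi$ and the problem

$$\begin{aligned}
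\text{minimize }\ &c(T)+\tfrac\pi2\,a(T)^2+\pi\,a(T)^4\\
\text{subject to }\ &\dot\tau=1,\qquad\dot a=0,\qquad\dot y=v,\\
&\dot c=\tfrac12(u+\cos\tau)^2+\tfrac12(y+a\sin\tau)^2+a\,v\,(u+\cos\tau),\\
&\tau(T)=2\pi,\qquad y(0)=y(T)=0,\qquad c(0)=0 .
\end{aligned} \tag{6.1}$$

**Proposition 6.1.** *The curve $\hat x=(t,0,0,0)$, $\hat u=-\cos t$, $\hat v=0$, $\hat p=(0,0,0,1)$ is a coercive minimum of (6.1), with $\rho=1/3$. The scheme (3.1)–(3.2) is well defined at it. Its shooting function vanishes on an analytic curve $\nu(s)$ through $\hat\nu$, along which*

$$H_v(t)=(s-2s^3)(1-\cos t).$$

*Proof.* The running cost vanishes to second order along the curve, so the curve is an extremal. The constraints are qualified, as one sees by varying $\tau(0)$, $y(0)$, $c(0)$ and $v$. Also $H_{uv}=p_ca=0$ along the curve. On $\mathcal C$,

$$\Omega=\pi\bar a^2+\int_0^{2\pi}\big(\bar u^2+(\bar y+\bar a\sin t)^2\big)dt,\qquad\gamma=\bar a^2+\int_0^{2\pi}(\bar u^2+\bar y^2)\,dt .$$

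Since $\int\bar y^2\le2\int(\bar y+\bar a\sin t)^2+2\pi\bar a^2$, we have $\gamma\le3\Omega$.

The bracket $[f_0,f_1]=-(y+2a\sin\tau)\,\partial_c$ does not depend on $u$. Hence (3.1) reads

$$p_c(u+\cos\tau+av)=0,\qquad-p_c(v+2a\cos\tau)=0 .$$

The Jacobian in $(u,v)$ is invertible, and the feedback is

$$v=-2a\cos\tau,\qquad u=(2a^2-1)\cos\tau.$$

Start the closed-loop system at $x(0)=(0,s,0,0)$ and $p(0)=(0,0,-2s^3,1)$. We obtain

$$y=-2s\sin t,\qquad p_y=s(1-\cos t)-2s^3,\qquad\dot p_a=s\sin^2t+4s^3\cos^2t .$$

The endpoint constraints hold. So do the transversality conditions $p_\tau(0)=p_a(0)=0$, $p_c(T)=1$ and

$$p_a(T)=\pi s+4\pi s^3=\frac d{ds}\Big(\frac\pi2s^2+\pi s^4\Big).$$

The other four transversality conditions define the four components of $\beta$. Finally $p[f_0,f_1]\equiv0$, and

$$H_v=p_y+a(u+\cos t)=(s-2s^3)(1-\cos t)$$

vanishes at $t=T$. Hence $\mathcal S(\nu(s))=0$. ∎

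The Gauss–Newton step is undefined at each $\nu(s)$, because $\mathcal S'(\nu(s))\nu'(s)=0$. Its least-norm version stays at $\nu(s)$, which for small $s\ne0$ does not give an extremal. This contradicts [5, Theorem 6.3] and [1, Theorem 5.1].

The gap in the proof in [5] is the identification of the linearized feedback equation with $\frac{d^2}{dt^2}\operatorname{Lin}H_v=0$. In the example this second derivative equals $\bar a\cos t=(\operatorname{Lin}H_{vu})\,\ddot{\hat u}$, which is the linearization of a discarded term. The scheme (5.3) restores that term and gives $v=-a\cos\tau$.

**Remark 6.2.** Along the spurious solutions, $H_v$ and its true time derivative vanish at both ends. Imposing all four of these endpoint equations therefore does not remove them. Nor does it help to assume global optimality under control bounds. Completing the square, the cost in (6.1) equals

$$\frac\pi2a^2+\pi a^4+\frac12\int_0^{2\pi}\big((u+\cos t+av)^2+(y+a\sin t)^2-a^2v^2\big)dt .$$

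Under the constraint $|v|\le1/2$, the nominal trajectory is thus the unique global minimizer, while the spurious solutions remain feasible for $|s|\le1/4$.

## 7. Conclusion

Second derivatives of the dynamics determine the singular control along a coercive minimum. For the pointwise, problem-independent schemes of Definition 3.1, they are not enough to guarantee quadratic convergence once $l+m\ge2$ and $n\ge3m+4$. For smooth data, one more derivative is enough. No correction is needed when $f_1,\dots,f_m$ commute and do not depend on $u$, as in the two numerical examples of [5].

The counterexamples are specially constructed, and we do not claim that failure is generic. The lower bound also leaves open methods outside Definition 3.1, such as those with gains tuned to the problem, with additional dynamic variables, or with nonlocal evaluations of the vector fields.

## Appendix A. Proof of Technical Lemmas

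### A.1. Proof of Lemma 3.2

We may assume $\hat\nu=0$. Suppose that $\varrho$ and $\kappa$ exist. We use the flow $\dot\nu=\nu-\mathcal N(\nu)$, a time-reversed Gauss–Newton version of the continuous Newton method [8]. Along it, $\frac d{dt}|\nu|\ge(1-\kappa)|\nu|$. Moreover $\frac d{dt}\mathcal S(\nu)$ is the orthogonal projection of $\mathcal S(\nu)$ onto the range of $\mathcal S'(\nu)$, so

$$|\mathcal S(\nu(t))|\le e^t|\mathcal S(\nu(0))|.$$

Start at a point of $\ker\mathcal S'(0)$ of norm $\varepsilon<\varrho$, where $|\mathcal S|=O(\varepsilon^2)$. The flow reaches the sphere $|\nu|=\varrho$ at a time $t$ with $e^t\le(\varrho/\varepsilon)^{1/(1-\kappa)}$. At the point reached,

$$|\mathcal S|=O\big(\varepsilon^{2-1/(1-\kappa)}\big),$$

which tends to $0$ with $\varepsilon$ because $\kappa<1/2$. By compactness, $\mathcal S$ has a zero on the sphere. This zero is a fixed point of $\mathcal N$, which contradicts the assumed inequality. ∎

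### A.2. Proof of Lemma 5.1

For any smooth $A$, the chain rule and (2.4) give

$$\frac d{dt}\operatorname{Lin}A=\operatorname{Lin}\{A,H\}+(\operatorname{Lin}A_u)\dot{\hat u}+A_u\dot{\bar u}+(\operatorname{Lin}A_v)\dot{\hat v}+A_v\dot{\bar v}. \tag{A.1}$$

Take $A=H_u$, and use $\dot{\hat u}=\Gamma$ together with the linearization of the identity $\{H_u,H\}+H_{uu}\Gamma\equiv0$. This yields

$$\dot{\bar u}=\operatorname{Lin}\Gamma-H_{uu}^{-1}(\operatorname{Lin}H_{uv})\dot{\hat v}.$$

Since $H_{uv}=0$ along the minimum, substitution in (A.1) gives

$$\frac d{dt}\operatorname{Lin}A=\operatorname{Lin}(\mathcal DA)+\operatorname{Lin}(\mathcal KA)\,\dot{\hat v}+A_v\dot{\bar v}.$$

For $A=H_v$ we have $A_v\equiv0$, and $\mathcal KA=-H_{vu}H_{uu}^{-1}H_{uv}$ has zero linearization. For $A=\Phi$ we have $A_v=0$ along the minimum. This proves (5.2).

Now fix $t_0\in[0,T]$ and a constant $\bar v$. Solve (2.4) from $\bar x(t_0)=0$, $\bar p(t_0)=0$, with $\bar u$ determined by $\operatorname{Lin}H_u=0$. Then $\bar u(t_0)=0$, and (5.1)–(5.2) give

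$$\frac{d^2}{dt^2}\operatorname{Lin}H_v\Big|_{t_0}=\Psi_v\bar v. \tag{A.2}$$

We compute the same derivative in Goh's variables $\bar y:=(t-t_0)\bar v$, $\xi:=\bar x-f_v\bar y$ and $\chi:=\bar p+\bar y^TH_{vx}$. They satisfy

$$\dot\xi=f_x\xi+f_u\bar u+B\bar y,\qquad-\dot\chi=\chi f_x+\xi^TH_{xx}+\bar u^TH_{ux}+\bar y^TM ,$$

so $\xi$, $\chi$ and their first derivatives vanish at $t_0$. The equation $\operatorname{Lin}H_u=0$ reads

$$\chi f_u+\xi^TH_{ux}^T+\bar u^TH_{uu}+\bar y^TE=0,$$

and hence $\dot{\bar u}(t_0)=-H_{uu}^{-1}E^T\bar v$.

Goh's condition says that $H_{vx}f_v$ is symmetric, so $(\operatorname{Lin}H_v)^T=\chi f_v+\xi^TH_{vx}^T$. Differentiating and using the identity $Mf_v-(H_{vx}B)^T=R$, we get

$$-\frac d{dt}(\operatorname{Lin}H_v)^T=\chi B+\xi^TM^T+\bar u^TE^T+\bar y^TR .$$

One more differentiation at $t_0$ shows that the left-hand side of (A.2) equals $-(R-EH_{uu}^{-1}E^T)\bar v$. Thus $-\Psi_v=R-EH_{uu}^{-1}E^T$. This is a Schur complement in (2.5), so it is positive definite. ∎
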